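# PROGRAMMING WITH SUMS OF LINEAR FRACTIONAL FUNCTIONALS: THE LIMITS OF CONIC REFORMULATION

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Charnes and Cooper [7] turn a linear fractional program into a linear program whose constraints depend only on the original polytope and on the denominator. The numerator enters only the objective, and it enters linearly. We ask how many different denominators such a reformulation can accommodate when second-order cone or semidefinite constraints are admitted.

Sums of ratios have been treated by parametric methods, as in Almogy and Levin [1] and Konno, Yajima and Matsui [13]. Matsui [14] showed that two ratios already give an NP-hard problem, so our question concerns existence rather than size. Bugarin, Henrion and Lasserre [6] gave a convergent sequence of semidefinite relaxations. The closest work is that of He, Liu and Tawarmalani [11]. They obtain exact convex hulls for ratios with a common denominator, for ratios in one variable, and for ratios in 0–1 variables.

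General results on semidefinite representation do not decide the question. Representations exist for convex hulls of curves (Scheiderer [15]), for quadratics on polytopes of dimension at most three (Anstreicher and Burer [2]), and for cubics on the two-dimensional sphere (Hildebrand [12]). On the other hand, Scheiderer [16] and Bodirsky, Kummer and Thom [5] found convex semialgebraic sets that have none.

The present paper determines the thresholds for bounded polyhedra and positive affine denominators. Two ratios always admit a second-order cone reformulation. Three always admit a semidefinite reformulation, but not always a second-order cone one. Four need not admit any semidefinite reformulation, even on a square. Most of the work lies in the positive result for three ratios, which needs no genericity assumption but gives no bound on size.

## GENERAL MODELS WITH SEVERAL DENOMINATORS

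Let $X\subset\mathbb R^n$ be a nonempty polytope, and let $D_1,\dots,D_k$ be affine functions that are positive on $X$. The problem is

$$\text{(1.1)}\qquad \text{maximize }\ \sum_{i=1}^k\frac{c_i^Tx+\alpha_i}{D_i(x)}\quad\text{subject to } x\in X .$$

Applying the transformation of [7] once for each denominator makes this the maximization of a linear function over

$$\text{(1.2)}\qquad \mathcal H=\operatorname{conv}\left\{\left(\frac{(1,x)}{D_1(x)},\dots,\frac{(1,x)}{D_k(x)}\right):x\in X\right\}.$$

A *semidefinite reformulation* expresses $\mathcal H$ as a projection of the solution set of finitely many linear matrix inequalities. Blocks of order one give linear programs. Blocks of order at most two give exactly the second-order cone programs.

Let $V$ be the space of all functionals (1.1) with the given denominators. Let $\mathcal P$ be the cone of those that are nonnegative on $X$. Its dual is the cone over $\mathcal H$.

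Call a family of functions *tame* on a set $\Omega$ if there is one finite-dimensional space $U$ of real functions on $\Omega$ such that every member of the family is a sum of squares from $U$. The following is a form of the factorization theorem of Gouveia, Parrilo and Thomas [10]; compare [16].

**LEMMA 1:** (i) If $\mathcal H$ has a reformulation with blocks of order at most $r$, there are finitely many function spaces $U_j$, of dimension at most $r$, such that every $f\in\mathcal P$ is a sum of squares of members of the $U_j$.

(ii) Suppose $\mathcal P$ is tame on $\Omega\subset X$, and every $f\in V$ that is nonnegative on $\Omega$ lies in $\mathcal P$. Then $\mathcal H$ has a semidefinite reformulation.

PROOF: The factorization theorem, as stated in [3, Theorem 19], gives $f(x)=\sum_j\langle A_j(f),B_j(x)\rangle$ with positive semidefinite matrices of order at most $r$. The entries of each column of each $B_j^{1/2}$ span one of the spaces in (i). In (ii), $\mathcal P$ consists of the $f\in V$ that have a positive semidefinite Gram matrix over $U$. Semidefinite representability passes to the dual cone. Q.E.D.

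The next observation is familiar from parametric methods.

**LEMMA 2:** In (1.2) it suffices to take $x$ in those faces of $X$ on which the $D_i$ span all affine functions. Such faces have dimension at most $k-1$.

PROOF: Extend the $D_i$ linearly to the cone over $X$. Fixing their values cuts out a polytope on which the map in (1.2) is linear. Each vertex of this polytope lies in a face of the cone on whose span $(D_1,\dots,D_k)$ is injective. Q.E.D.

**THEOREM 1:** For $k=2$ there is always a second-order cone reformulation.

PROOF: Only vertices and edges occur in Lemma 2. On such an edge, the coordinates in (1.2) are affine in $s=D_1/D_2$ and $1/s$. The convex hull of an arc of a hyperbola is second-order cone representable. So is the convex hull of finitely many compact sets with that property [4]. Q.E.D.

## CERTIFICATES FOR CUBICS

Three ratios lead to cubics on polygons. We begin with some rules for tameness.

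Write $g\preceq h$ if the family $h-g$ is tame. A family has *finite rank* if it lies in a finite-dimensional space. It has *rank one* if it consists of scalar multiples of one function.

**(T1)** Tameness is preserved by sums, products, finite unions of families, finite unions of domains, and pointwise limits. For limits, note that convergence keeps the Gram matrices bounded. Squares of finite-rank families are tame, as are nonnegative rank-one families.

**(T2)** Consider a quadratic form evaluated at finite-rank families. It is tame on a triangle if its matrix is affine and positive semidefinite there, by barycentric interpolation. It is tame on $0\le x\le\delta$ if its matrix is positive semidefinite there and is a polynomial of bounded degree in $x^{1/6}$. For this, substitute $x^{1/6}=\delta^{1/6}s^2/(1+s^2)$, clear denominators, and use the theorem that a matrix polynomial positive semidefinite on $\mathbb R$ has the form $M(s)^TM(s)$ with $M$ polynomial [8].

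**(T3)** Let $r,w_1,w_2$ have rank one, with $w_i\ge0$ and $r^2\le\eta^2w_1w_2$. For $g_1,g_2$ of finite rank,
$$\pm2rg_1g_2\preceq\eta\,(w_1g_1^2+w_2g_2^2).$$
Indeed, $r/(\eta\sqrt{w_1w_2})=\alpha\beta$ for a scalar $\alpha$ and a fixed function $\beta$, both bounded by $1$ in absolute value. The families $1\pm\alpha\beta=\frac12[(1+\alpha)(1\pm\beta)+(1-\alpha)(1\mp\beta)]$ are tame. Multiply them by $(\sqrt{w_1}g_1\pm\sqrt{w_2}g_2)^2$ and add.

From now on $x,y$ are scalars. Given functions $\Phi,\varphi,K$ of $x$, put

$$\text{(2.1)}\qquad R_K(x,Y)=\Phi-K^2+2Y(K-\varphi),\quad\text{so that}\quad Y^2-2\varphi Y+\Phi=(Y-K)^2+R_K .$$

**LEMMA 3:** Let $a,b>0$ be distinct, and let $\sigma=\operatorname{sgn}(b-a)$. Let $\gamma\ge0$ and $T=T_0+T_1x$, with $T_0\ge\gamma a$ and $T_1\ge\gamma$. Suppose that

$$\text{(2.2)}\qquad \Phi=(x-b)^2\,[T^2-\gamma^2(x-a)^2],\qquad \varphi=\sigma(b-x)T-\omega(x-a)^2$$

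satisfy $\varphi\le\sqrt\Phi$ for $x\ge0$. Let $-\kappa$ be the $x^2$ coefficient of $\varphi$, and $-\theta$ the $x^4$ coefficient of $\Phi-\varphi^2$. In each of the following cases, some polynomial $K$ in $\sqrt x$ of degree at most six has $R_K\ge0$ on the stated part of the quadrant $x,Y\ge0$:

(i) everywhere, if $\kappa\ge0$ and either $b<a$ or $\varphi(0)\le0$;

(ii) where $Y\le\theta x^2/\kappa$, if $\kappa>0$;

(iii) where $2T_1x\le T_0$.

PROOF: We have $\kappa=\omega+\sigma T_1$, and evaluation at $b$ gives $\omega\ge0$. If $\gamma=0$, take $K=\sigma(b-x)T$. Otherwise put
$$D=(\sqrt x-\sqrt a)^2,\qquad S=(\sqrt x+\sqrt a)^2,\qquad A=T_0-\gamma a .$$
For $K=\sigma(b-x)(T-\gamma D)$,
$$\Phi-K^2=2\gamma D(b-x)^2[A+(T_1-\gamma)x]\ge0,\qquad K-\varphi=D[\omega S-\sigma\gamma(b-x)].$$

(i) If $b<a$, then $\omega=\kappa+T_1\ge\gamma$. If $b>a$ and $\varphi(0)\le0$, then $\omega a\ge\gamma b$. In both cases $K\ge\varphi$.

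(ii) It remains to treat $b>a$, at points where $\omega S<\gamma(b-x)$. Then $\omega a<\gamma b$, so $\varphi(0)>0$. Squaring $\varphi(0)\le\sqrt{\Phi(0)}$ gives $2b\omega A\ge(\gamma b-\omega a)^2$, and in particular $\omega>0$. Also $\gamma b-\omega a\ge\gamma b(S-a)/S$ and $(S-a)^2\ge xS$. Hence
$$4\omega SA/\gamma\ge2\gamma bx .$$
Since $\gamma(b-x)-\omega S\le\gamma^2(b-x)^2/(4\omega S)$, we obtain $R_K\ge0$ for $Y\le2\gamma bx$. Finally, $(\omega+\gamma)x<\gamma b$ and
$$\theta=\omega(\omega+2T_1)+\gamma^2\le2\kappa(\omega+\gamma).$$
Therefore $\theta x^2/\kappa\le2\gamma bx$.

(iii) The function $s=\sqrt{T^2-\gamma^2(x-a)^2}$ is nondecreasing. Put
$$M=T_0+s(0),\qquad h=T-\gamma^2(x-a)^2/M,\qquad K=\sigma(b-x)h .$$
Since $T+s\ge M$, we have $h\le s$. On the stated range, $T-s\le\gamma|x-a|\le M$, so $h\ge-s$. Thus $K^2\le\Phi$.

Next, $K-\varphi=(x-a)^2[\omega-\sigma(b-x)\gamma^2/M]$. If $b>a$, the inequality $\varphi\le\sqrt\Phi$ at $0$ gives $\omega\ge b\gamma^2/M$. If $b<a$, the same inequality at infinity gives $\omega\ge\gamma^2/(2T_1)\ge x\gamma^2/M$. Thus $K\ge\varphi$. Q.E.D.

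**LEMMA 4:** Let $\deg\varphi\le2$ and $\deg\Phi\le4$, with $Y^2-2\varphi Y+\Phi\ge0$ on the quadrant. Define $\kappa,\theta$ as above, and suppose both are positive. Then conclusion (ii) holds. If $\varphi(0)\le0$, conclusion (i) holds as well.

PROOF: The hypothesis says that $\Phi\ge(\varphi^+)^2$. We may add $\varepsilon(1+x^4)$ to $\Phi$ and later let $\varepsilon\to0$, since $K^2\le\Phi$ bounds $K$. Raising $\varphi$ or lowering $\Phi$ only lowers $R_K$.

Add to $\varphi$ the largest admissible multiple of $x$. Then $\varphi$ touches $\sqrt\Phi$ at some $a>0$, with $\varphi(a)>0$. Next subtract from $\Phi$ the largest admissible multiple of $x(x-a)^2$. The quotient $(\Phi-(\varphi^+)^2)/(x(x-a)^2)$ tends to infinity at $0$ and at $\infty$, so it now vanishes at some $b>0$.

If $\varphi(b)>0$, the strictly concave quadratic $(\Phi-\varphi^2)/(x-a)^2$ would have a local minimum at $b$. Hence $\varphi(b)\le0$ and $\Phi=(x-b)^2\Phi_2$. Let $T$ be the tangent to $\sqrt{\Phi_2}$ at $a$. Then $\varphi$ has the form (2.2) with $\omega\ge0$, and $\Phi_2-T^2$ is a multiple of $(x-a)^2$.

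If that multiple is nonnegative, take $K=\sigma(b-x)T$. Otherwise $\Phi_2$ is the product of the two factors $T\pm\gamma(x-a)$. They are positive at $a$ and have no common zero, so both are nonnegative for $x\ge0$. Lemma 3 applies. Q.E.D.

Regard the quadrant as a projective triangle with vertex $O=(0,0)$. Its edges are the *base* $y=0$, the *side* $x=0$, and the *far edge* at infinity. On the far edge a cubic is represented by its terms of degree three.

For an interior point $p=(a,a')$, put $u=x-a$ and $v=y-a'$. The letters $W,Q$ will denote quadratic forms in $(u,v)$. We shall repeatedly use the following fact.

**Edge test.** *A cubic singular at $p$ is nonnegative on the triangle if it is nonnegative on the three edges.* Indeed, on each line through $p$ it is a square times a linear form.

Consider a cubic

$$\text{(2.3)}\qquad g=H(x)y^2-2\varphi(x)y+F(x)$$

that is nonnegative on the quadrant and vanishes at $p$, with $H(a)>0$. Put $\Phi=HF$. Two observations connect it with Lemmas 3 and 4.

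First, suppose $F=(x-b)^2w$ with $b>0$. Then $b\ne a$, since $F(a)=H(a)a'^2$. The linear functions $H,w$ have nonnegative coefficients. Rescale them reciprocally so that they agree at $a$, and let $T$ be their mean. Since $\varphi$ touches $\sqrt\Phi$ at $a$, (2.2) holds. If neither $H$ nor $w$ vanishes on $(-\xi,\infty)$, where $\xi>0$, then $T_0\ge\xi T_1$.

Second, suppose $R_K(x,Hy)\ge0$ on a band $y_1(x)\le y\le y_2(x)$, $0\le x\le\delta$, with $y_1,y_2$ fixed polynomials. Then $g$ is tame on the band. For $g$ interpolates linearly between the two forms
$$Hy^2-2Ky+F+2y_i(K-\varphi),$$
whose determinants are $R_K(x,Hy_i)\ge0$, and (T2) applies. If $R_K\ge0$ for all $Y\ge0$, use instead $g=(Hy^2-2Ky+F)+2y(K-\varphi)$.

**LEMMA 5:** Consider the cubics $W+xQ$ that are nonnegative on the quadrant, where $p$ is arbitrary and $Q$ is positive semidefinite with nonnegative mixed coefficient. They are tame on the unit square. The same holds for $W+yQ$.

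PROOF: By (T1), assume that $Q$ is definite and that $W$ is positive at $O$. We may also assume that $W$ is not semidefinite.

The form $W$ is nonnegative on the side. Every line through $p$ meets either the closed side or the part $0<x<a$ of the base. Hence $W$ is negative somewhere on that part, and is nonnegative on the rest of the base.

Replace $Q$ by the least multiple $sQ$ that keeps the cubic nonnegative on the base. The discarded term is tame. The new cubic is nonnegative by the edge test. It has the form (2.3) with $\kappa\ge0$, and it has a base zero $b\in(0,a)$. Apply Lemma 3(i). Q.E.D.

We now index families by a set carrying an ultrafilter. Limits and $O(\cdot)$ refer to that ultrafilter, and "tame" means tame on one of its members. Every scalar then has a limit in $[-\infty,\infty]$. This device plays the role that real closed fields play in [15]. Put
$$\Omega_\delta=\{0<x\le\delta,\ 0<y\le\delta x\}.$$
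A family is *locally tame* if it is tame on $\Omega_\delta$ for some fixed $\delta>0$. Implied constants do not depend on $\delta$.

**LEMMA 6:** In (2.3), suppose that $F\to0$, and that $\kappa$ and both coefficients of $H$ have finite positive limits. Then $g$ is locally tame.

PROOF: Here $\theta\le\kappa^2$ and $\theta/\kappa^2\to1$. If $\varphi(0)\le0$, apply Lemma 4. Otherwise write
$$\varphi=\kappa(x+x_1)(x_2-x),\qquad x_1>0,\quad x_2>a .$$

*The region $y\le Nx^2$, for any fixed $N$.* Apply Lemma 4 after the substitution $Y=Y'+sx^2$, where $s\ge0$. This preserves $\Phi-\varphi^2$ and replaces $\kappa$ by $\kappa+s$. It yields a certificate on
$$s\le Hy/x^2\le s+\theta/(\kappa+s).$$
For small $\delta$, the function $H$ is nearly constant. Thus finitely many fixed bands cover the region, each lying within one of these ranges.

*The region $y\ge Nx^2$, for a large fixed $N$.* Write $\Phi-\varphi^2=(x-a)^2q$. The concave quadratic $q$ is nonnegative on $[0,x_2]$. So, for some $\alpha\ge0$,
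$$q\ge\theta(x+\alpha)(x_2-x)\qquad(x\ge0).$$
For $x\ge x_2$, the inequality $\Phi\ge0$ gives $q\ge-\kappa^2(x+x_1)^2$. It follows that $q\ge4\kappa^2(x+x_1)(x_2-x)$ for $x\ge x_2$. This is immediate beyond $2x_2+x_1$, and follows from concavity before that point.

Define
$$L=\begin{cases}\theta(x+\alpha),&\alpha\le x_1,\\[2pt] (x+x_1)\min\left\{4\kappa^2,\ \theta\dfrac{x_2+\alpha}{x_2+x_1}\right\},&\alpha>x_1.\end{cases}$$
For all $x\ge0$ we then have $0\le L\le4\kappa^2(x+x_1)$ and $q\ge L\,(x_2-x)$.

Put $\Lambda_s=x^{2/3}+(xs)^{1/3}+s^{2/3}$, and
$$\psi=\frac{x^2}{\Lambda_a^2\Lambda_{x_2}},\qquad \nu=\frac{L\,(x-a)^2(x_2-x)\,\psi}{2H(x_2)^2\psi(x_2)} .$$
Then $\nu$ is a polynomial in $x^{1/3}$ of degree at most twelve. Since $H^2\psi$ is increasing, $2H^2\nu\le\Phi-\varphi^2$. Since $\psi(x_2)\ge1/27$ and $(x-a)^2\psi\le x^2$,
$$0\le\nu/\varphi\le54\kappa x^2/H(0)^2 .$$
Now use the identity
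$$g=\left[H\Big(y-\frac\varphi H+\frac\nu y\Big)^2+\frac{\Phi-\varphi^2-2H^2\nu}{H}\right]+\frac{2\varphi\nu\,(y-Nx^2)+\nu\,(2Nx^2\varphi-H\nu)}{y^2}.$$
The bracket is a positive semidefinite form in $(y,1,1/y)$. Its entries are polynomials in $x^{1/3}$, because the denominators $H$ cancel. For large $N$, both $\varphi\nu$ and $\nu(2Nx^2\varphi-H\nu)$ are nonnegative on $[0,1]$. Apply (T1) and (T2). Q.E.D.

**LEMMA 7:** Let $\ell,m$ be linear forms in $(u,v)$ that converge to a basis, and put $\beta=|\ell(O)|$. Let $\rho>0$, $B,t\ge0$ and $E$ be bounded scalars with

$$\text{(2.4)}\qquad |p|=O(\rho),\qquad E^2\beta=O(B\rho).$$

Assume either that $B\not\to0$, or that

$$\text{(2.5)}\qquad \ell=u+\mu v,\quad m=v,\quad \mu\to\mu_0>0,\quad \mu-\mu_0=O(B+\rho+t).$$

Put $G=(\rho+y)\ell^2+Bym^2+txy$. Then $\pm Ey\ell v\preceq O(\sqrt\delta)\,G$ on $\Omega_\delta$.

PROOF: In the first alternative put $\mu_0=0$. Let $\tau=y/(x+\mu_0y)\le\delta$. Below, $O(\cdot)$ stands for a sum of a bounded number of rank-one terms of the indicated size.

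After a change of sign, $\ell=\ell_1-\beta$ and $m=m_1+O(\rho)$, where $\ell_1,m_1$ are homogeneous in $(x,y)$. Note that $\tau\ell_1$ and $\tau m_1$ are $O(y)$.

Put $Z=E^2\beta^2\tau m^2/\rho$. Replacing one factor $\beta$ by $\ell_1-\ell$ gives
$$Z=O(By)m^2+O(By)\ell m+O(E^2\beta\tau)\ell m .$$
By (T3), the last term is $\preceq Z/2+O(\rho)\ell^2$. Hence $Z\preceq O(1)G$.

We have the identity
$$yv=\tau\,[\,y(u+\mu_0v)+av-a'u\,].$$
The form $av-a'u$ vanishes at $O$, and equals $O(\rho)\ell+O(\beta)m$. Also $u+\mu_0v=O(1)\ell+O(B+\rho+t)m$. Therefore
$$Ey\ell v=\tau O(\rho+y)\ell^2+\tau O(|E|\beta)\ell m+\tau y\,O(B+t+|E|\rho)\,\ell m .$$
By (T3), the first term and the part containing $B$ are $\preceq O(\delta)G$, with either sign. The second term is $\preceq O(\sqrt\delta)(\rho\ell^2+Z)$. This finishes the first alternative.

In the second alternative, $m=y-a'$. The part containing $t$ splits into multiples of $\tau ty^2\ell$ and $\tau tya'\ell$. These are bounded by $O(\delta)(y\ell^2+txy)$ and $O(\delta)(\rho\ell^2+txy)$, respectively. The remaining part is bounded by $O(\delta)(\rho\ell^2+E^2\rho y^2m^2)$. Finally, $y^2\preceq4\tau^2\ell_1^2\preceq8\tau^2(\ell^2+\beta^2)$, so
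$$E^2\rho y^2m^2\preceq O(1)(\rho\ell^2+Z)\preceq O(1)G.\qquad\text{Q.E.D.}$$

## THREE RATIOS

Let $\Pi$ be a two-dimensional face as in Lemma 2, with $k=3$. Use $(D_1:D_2:D_3)$ as projective coordinates. Multiplication by $D_1D_2D_3$ identifies $V|_\Pi$ with the cubics through the three coordinate points $e_1,e_2,e_3$.

The lines $e_ie_j$ miss $\Pi$. This has two consequences for a nonzero cubic of the space.

**(V1)** If it has a triple point at $O\in\Pi$, it is a multiple of the product $C_O$ of the three distinct lines $Oe_i$.

**(V2)** If it contains a double line meeting $\Pi$, that line passes through some $e_i$, and the remaining factor is a multiple of $D_i$.

**THEOREM 2:** For $k=3$ there is always a semidefinite reformulation.

PROOF: On any segment, $\mathcal P$ is tame by (T2). By Lemmas 1 and 2 and (T1), it therefore suffices to prove tameness on $\Pi$ for the cubics $f$ of our space that have norm one and are strictly positive on $\Pi$.

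If this family were not tame, the complements of its tame subfamilies would extend to an ultrafilter with no tame member. So fix any ultrafilter, and let $\bar f\neq0$ be the limit of $f$.

Take a point $O\in\Pi$, a ray from $O$, and a side of the ray on which thin triangles lie in $\Pi$. We shall prove tameness on one such thin triangle. By compactness, first of the directions at $O$ and then of $\Pi$, finitely many of these triangles cover $\Pi$. This will prove the theorem.

**Normal forms.** Choose a triangle $OO_1O_2\subset\Pi$, with $O_1$ on the ray and $O_2$ on the given side. The choice may depend on the ultrafilter, and is specified in each case below. Identify the triangle projectively with the quadrant, with base $OO_1$. Dehomogenizing multiplies $f$ by a fixed positive function. We must show that $f$ is locally tame.

Write the cubic terms of $f$ as
$$C=c_0x^3+c_1x^2y+c_2xy^2+c_3y^3,\qquad c_0,c_3>0 .$$
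The minimum $t>0$ of $f/(xy)$ is bounded, and is attained at an interior point $p=(a,a')$. Thus $g=f-txy$ is nonnegative and singular at $p$. Put
$$F=g(x,0),\qquad J_x=\tfrac12g_{xx}(p)\ge0,\qquad J_y=\tfrac12g_{yy}(p)\ge0 .$$

Factor $F=c_0(x+\rho_1)P$, where $-\rho_1$ is any negative root. Let $r$ minimize the monic quadratic $P$ on $[0,\infty)$, so that $P\ge(x-r)^2$ there. With $\mu=(r-a)/a'$, we have

$$\text{(3.1)}\qquad g=W+yQ+c_0x(u+\mu v)^2,\qquad Q=(c_1-2c_0\mu)u^2+(c_2-c_0\mu^2)uv+c_3v^2,$$

and $W\ge0$ on the base. The same construction on the side gives $\rho_2,P',r'$ and $\lambda=(r'-a')/a$, with

$$\text{(3.2)}\qquad g=W'+xQ'+c_3y(v+\lambda u)^2,\qquad Q'=c_0u^2+(c_1-c_3\lambda^2)uv+(c_2-2c_3\lambda)v^2 .$$

If $Q'$ is nonnegative for $u,v\ge0$, the edge test shows that $W'+xQ'$ is nonnegative on the quadrant.

From $F(a)=a'^2(J_y-c_3a')$ and its mirror image we get the first two of the relations

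$$\text{(3.3)}\qquad c_0(a+\rho_1)\mu^2\le J_y,\qquad c_3(a'+\rho_2)\lambda^2\le J_x,\qquad J_x=\tfrac12F''(a)+c_1a' .$$

**A further reduction, for Cases 1 and 2.** In these cases $c_1,c_2,c_3$ will have positive limits. Subtract $t'xv^2$ from $g$, where $t'\le c_2/6$ is as large as nonnegativity on the base permits. Use the notation above for the new $g$, which is nonnegative by the edge test. Thus $f=g+t'xv^2+txy$.

If $t'\to0$, the new $F$ has a double zero $b>0$. Then

$$\text{(3.4)}\qquad g=(\rho+cx)\ell^2+yQ,\qquad \rho,c>0,$$

where $\ell=0$ is the line through $p$ and $(b,0)$. When $\mu$ is bounded, take $\ell=u+\mu v=x+\mu y-b$ and write
$$Q=A\ell^2+2E\ell v+B_0v^2,\qquad B=B_0+t' .$$
Here $B_0\ge0$, since $g\ge0$ on $\ell=0$ near $p$.

Suppose further that $B_0\to0$. The cubic terms of $f$ take the value $B_0-\mu t'\to0$ at $(-\mu,1)$. Their limiting coefficients are nonnegative and $\lim c_3>0$, so $\mu\to\mu_0>0$. Hence $b=a+\mu a'$ is comparable to $|p|$.

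For $|s|\le\mu/2$, the line $\ell=sv$ meets the side at a height between $b/(3\mu)$ and $3b/\mu$. Nonnegativity there gives $N(1+\rho/b)s^2+2Es+B_0\ge0$, for a large constant $N$. Minimizing over $s$ yields

$$\text{(3.5)}\qquad E^2=O\big(B_0(1+\rho/b)\big).$$

If also $|p|=O(\rho)$, then (2.5) holds. This is trivial unless $\rho+t\to0$. In that event the terms of $f$ of degree at most two are $O(\rho+t)$. By (V1), $f=sC_O+O(\rho+t)$ with $s\not\to0$. Hence $C_O(-\mu,1)=O(B+\rho+t)$, and the roots of $C_O$ are simple.

**Case 1: $\bar f$ does not vanish identically on the ray.** Choose $O_1$ with $\bar f(O_1)>0$, and choose $O_2$ very near it. After scaling, the limit of $C$ is as close as we wish to $(x+y)^3$. The point $p$ and the roots of $F$ are bounded. Make the further reduction.

We claim that either $\mu$ is bounded or $\lambda\to0$. For $\mu\neq0$,
$$a+\rho_1=O(J_y/\mu^2),\qquad J_x=O(J_y/\mu^2+a').$$
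The first estimate is (3.3). For the second, if $r>0$, use $\frac12F''(a)=c_0(3a+\rho_1-2r)$. If $r=0$, then $F$ has nonnegative coefficients, so $a^2F''(a)\le6F(a)\le6a'^2J_y$.

Suppose $|\mu|\to\infty$ and $\lambda\not\to0$. The mirror estimate gives $J_y=O(J_x+a)$. Hence $J_y=O(a')$ and $a+\rho_1=o(a')$. Then $J_x\ge0$ forces $r=O(a')$, so $\mu$ is bounded. This contradiction proves the claim.

If $\lambda\to0$, the form $Q'$ is close to $u^2+3uv+(3-t')v^2$, where $t'$ is at most about $1/2$. It is positive definite, and Lemma 5 applies to (3.2).

Now let $\mu$ be bounded. If $t'\not\to0$, choose a constant $N$ so that $Q^+=N(u^2+v^2)$ dominates $Q$. Then $W+yQ^+$ is tame by the edge test and Lemma 5. The remainder
$$x\,[c_0(u+\mu v)^2+t'v^2]-y(Q^+-Q)$$
has a positive semidefinite matrix on $\Omega_\delta$, for small $\delta$.

If $t'\to0$, use (3.4). When $E^2=O(B_0)$, its matrix is positive semidefinite on $\Omega_\delta$. Otherwise $B_0\to0$, and (3.5) forces $b=o(\rho)$. Thus (2.4) and (2.5) hold. Moreover,

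$$\text{(3.6)}\qquad f-2Ey\ell v=(\rho+cx+Ay)\ell^2+(B_0y+t'x)v^2+txy\succeq\eta\,G$$

for a constant $\eta>0$, because $c=c_0\not\to0$. Lemma 7 finishes this case.

In the remaining cases $\bar f=y\bar q$, where $\bar q$ is a conic. If $\bar q(O)>0$, write $f=F+yq$. On $\Omega_\delta$, $F$ is tame by (T2) and $q$ by (T3). We may therefore assume $\bar q(O)=0$.

**Case 2: $\bar q$ is singular at $O$.** By (V1), $\bar f$ is a multiple of $C_O$. The line of the base therefore contains some $e_i$, say at $x=-\xi<0$. Choose the triangle so that the other two lines of $C_O$ meet it only at $O$. Then $\bar q$ is an indefinite quadratic form with positive coefficients.

The limit of $g$ is nonnegative, so $t\to0$. Its only singular point in the closed triangle is $O$, so $p\to O$. Make the further reduction. Then $F\to0$, $J_y\to0$, and $F(-\xi)=t'a'^2\xi\ge0$. We may therefore take $\rho_1\ge\xi$, and (3.3) gives $c_0\mu^2\to0$. Thus $Q=\bar q(u,v)-t'uv+o(1)$.

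If $t'\not\to0$, choose a constant $N$ that makes $Q+Nv^2$ positive definite. Lemma 5 applies to $W+y(Q+Nv^2)$, and $(t'x-Ny)v^2$ is locally tame.

If $t'\to0$, use (3.4), normalizing $\ell=v+u/\mu$ when $|\mu|\to\infty$. With either normalization $\rho,c\to0$, by (3.3) and $F\to0$. The form $\bar q$ is negative in some fixed direction $(-s,1)$ with $s>0$. The line through $p$ in that direction meets the side at a height comparable to $|p|$. Nonnegativity there gives $|p|=O(\rho)$.

For bounded $\mu$, condition (2.4) is now immediate if $B_0\not\to0$. If $B_0\to0$, it follows from (3.5), and (2.5) holds too. Inequality (3.6) holds because $A\to\bar q(1,0)>0$. Apply Lemma 7.

For $|\mu|\to\infty$ we have $\ell\to v$. Choose a constant $E$ so that $Q-2E\ell v$ has a positive definite limit. Then $f-2Ey\ell v\succeq\eta G$ with $m=u$ and $B=1$, and Lemma 7 applies again.

**Case 3: $\bar q$ is nonsingular at $O$ and is not divisible by $y$.** Choose $O_1$ with $\bar q(O_1)>0$. Choose $O_2$ near it and off the tangent to $\bar q$ at $O$. Then the coefficients of $y,x^2,xy,y^2$ in $\bar q$ are positive.

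The limit of $g$ is $y(\bar q-\bar tx)$, where $\bar t=\lim t$. Its second factor is nonnegative, so it has a nonnegative coefficient of $x$. It is therefore positive on the closed triangle except at $O$. Hence $p\to O$ and $J_x\to0$.

The side polynomial has a root bounded away from zero. Using this root in (3.3) gives $\lambda\to0$. Then $Q'$ has positive coefficients, and $W'+xQ'$ satisfies the hypotheses of Lemma 6. Identity (3.2) finishes this case.

**Case 4: $y^2$ divides $\bar f$.** By (V2), $\bar f/y^2$ is linear with positive coefficients, and $F(-\xi)=0$ for a fixed $\xi>0$. Put $\varepsilon=\|F\|^{1/2}+\|f_y(\cdot,0)\|$, so that $\varepsilon\to0$. Then
$$f(x,\varepsilon y)/\varepsilon^2\ \longrightarrow\ f^*=\bar Hy^2-2\varphi^*y+F^*,\qquad(\varphi^*,F^*)\ne(0,0).$$
We have $\varphi^*\le\sqrt{\bar HF^*}$ on the base. Evaluation at $(1,\varepsilon)$ gives $t=O(\varepsilon)$. The side polynomial has two roots of size $O(\varepsilon)$. Take $-\rho_2$ to be its third root, so that $r'=O(\varepsilon)$.

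*Suppose first that $\varphi^*\equiv\sqrt{\bar HF^*}$.* Then $f^*=\bar H(y-l)^2$, with $l$ linear, nonzero, and nonnegative on the base. Since $F^*(-\xi)=0$ and $\bar H(-\xi)\neq0$, the function $l$ is a positive multiple of $x+\xi$. Consequently $t=o(\varepsilon)$ and $r'>0$, so $P'$ is nonnegative on all of $\mathbb R$.

Extend $P'$ from the side to a positive semidefinite form $W_0(u,v)$, and put $z=c_3(y+\rho_2)$. Then $g=zW_0+xW_1$ for some form $W_1$. Choose a fixed $s>0$ such that the line $x=sz$ misses $p$. On that line, $g/z$ is a convex quadratic in $y$. By the form of $f^*$, its minimum occurs at a positive $y$. Hence $W_0+sW_1$ is positive semidefinite, and
$$g=(z-x/s)W_0+(x/s)(W_0+sW_1)$$
is locally tame.

*Otherwise,* move $O_1$ to a point of the base where $\varphi^*<\sqrt{\bar HF^*}$, keeping $O_2$ and $\varepsilon$. In the new coordinates,

$$\text{(3.7)}\qquad \lim\,(c_1+2\sqrt{c_0c_2})/\varepsilon>0 .$$

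From $g(p)=0$ and $F\ge0$ we get $a'=O(\varepsilon(1+a))$. For $a\ge1$, this gives $\lambda=O(\varepsilon)$ directly. For $a<1$, it gives $J_x=O(\varepsilon^2)$, and (3.3) again yields $\lambda=O(\varepsilon)$.

By (3.7), $Q'$ is therefore nonnegative for $u,v\ge0$. So $W'+xQ'$ is a nonnegative cubic of the form (2.3), with $H\to\bar H$.

If the mixed coefficient of $Q'$ is nonnegative, let $Q_0$ be the diagonal part of $Q'$. Otherwise let $Q_0=Q'$. In both cases $Q_0$ is positive semidefinite. Subtract $sxQ_0$, with $s\in[0,1]$ as large as nonnegativity on the base permits. The result is nonnegative by the edge test.

If $s=1$, the result is $W'+c'xuv$ with $c'\ge0$. Since $xuv-yu^2$ is a quadratic form in $(u,v)$, Lemma 5 applies.

If $s<1$, the new base polynomial is $(x-b)^2w$ with $b>0$. Its value at $-\xi$ is $s\xi\,Q_0(-\xi-a,-a')\ge0$, so $w$ has no zero in $(-\xi,\infty)$. Any zero of the new $H$ is also negative and bounded away from $0$. Lemma 3(iii) now applies on a fixed interval $[0,\delta]$.

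The four cases are exhaustive. Q.E.D.

## LIMITS OF THE REDUCTION

Take $X=[0,1]^2$, and use the first $k$ of the denominators

$$\text{(4.1)}\qquad 1,\quad 1+x,\quad 1+y,\quad 1+x+y .$$

Let $S_3=\{1,x,y,x^2,xy,y^2\}$ and $S_4=S_3\cup\{x^2y,xy^2\}$. Let $\mathcal N_k$ consist of the polynomials in the span of $S_k$ that are nonnegative on the quadrant. For $k=3$, require in addition that the coefficient of $xy$ be nonnegative.

**LEMMA 8:** Let $k$ be $3$ or $4$. If $\mathcal H$ has a reformulation with blocks of order at most $r$, then the conclusion of Lemma 1(i) holds for $\mathcal N_k$ on the quadrant.

PROOF: For each monomial $m\in S_k$, the space $V$ contains $m\,\omega_m$, where $\omega_m$ is continuous and positive on $X$ and $\omega_m(O)=1$. This follows by symmetry from
$$\frac{x^2}{1+x}=x-\frac{x}{1+x},\qquad \frac{xy}{1+y}=x-\frac{x}{1+y},$$
$$x-\frac x{1+x}-\frac x{1+y}+\frac x{1+x+y}=\frac{x^2y\,(2+x+y)}{(1+x)(1+y)(1+x+y)} .$$

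Given $g=\sum g_mm\in\mathcal N_k$ and $\eta>0$, define $f_\varepsilon\in V$ by
$$f_\varepsilon(\varepsilon x,\varepsilon y)=\sum_m(g_m+\eta)\,m(x,y)\,\omega_m(\varepsilon x,\varepsilon y).$$
Only $x$, $y$ and, for $k=4$, $xy$ can have negative coefficients. At infinity these monomials are negligible against the sum of the others. The right side is therefore positive on $[0,1/\varepsilon]^2$ outside a bounded set independent of $\varepsilon$. On that set it converges uniformly to $g+\eta\sum m\ge\eta$. Hence $f_\varepsilon\in\mathcal P$ for small $\varepsilon$.

Let $\varepsilon\to0$ along an ultrafilter. Let $U_j^0$ consist of the pointwise limits of pointwise bounded families $h_\varepsilon(\varepsilon x,\varepsilon y)$, with $h_\varepsilon\in U_j$. Linear independence is detected at finitely many points, so $\dim U_j^0\le r$.

Each $f_\varepsilon$ is a sum of at most $r$ squares from each $U_j$, and after rescaling these squares are pointwise bounded. Passing to the limit represents $g+\eta\sum m$ over the spaces $U_j^0$. Now let $\eta\to0$. Q.E.D.

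**THEOREM 3:** For the denominators (4.1) on the unit square:

(i) with $k=3$ there is no second-order cone reformulation;

(ii) with $k=4$ there is no semidefinite reformulation.

PROOF: (i) We use the zero-pattern argument of Fawzi [9] and Averkov [3]. Suppose that Lemma 8 supplies spaces of dimension at most two. Pass to an infinite subset of the positive branch of $xy=1$ on which, for each space, the evaluation functionals are all zero, or all nonzero and proportional, or pairwise independent.

A member of any of these spaces that vanishes at two of the points then vanishes at all of them. But $(x+sty-s-t)^2\in\mathcal N_3$ vanishes on the hyperbola exactly at $x=s$ and $x=t$. This is a contradiction.

(ii) Otherwise $\mathcal N_4$ is tame, and hence semidefinite representable. Theorem 3.15 of [5] states that the cone of globally nonnegative polynomials with a given finite support is semidefinite representable if and only if a single substitution $x_i\mapsto x_i^d$ makes all its members sums of squares of polynomials.

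Apply this to the polynomials $g(x^2,y^2)$. It gives one $d$ such that every $g\in\mathcal N_4$ is a sum of squares of polynomials in $x^{1/d},y^{1/d}$. Since leading terms of squares cannot cancel, these polynomials lie in
$$\mathcal E=\operatorname{span}\{x^\alpha y^\beta:\ \alpha,\beta\in\tfrac1d\mathbb Z\cap[0,1],\ \alpha+\beta\le\tfrac32\}.$$

Put $\ell=x+y-1$ and, for $\varepsilon>0$,
$$g_\varepsilon=\ell^2+2\varepsilon xy\,\ell+\varepsilon^2=(\ell+\varepsilon xy)^2+\varepsilon^2(1-x^2y^2).$$
The first expression is nonnegative where $\ell\ge0$, and the second where $\ell\le0$. Thus $g_\varepsilon\in\mathcal N_4$.

The Fermat curve of degree $d$ is irreducible, so the only members of $\mathcal E$ that vanish on the segment $\ell=0$ are the constant multiples of $\ell$. Write $\mathcal E=\mathbb R\ell\oplus\mathcal E'$ and
$$g_\varepsilon=\|w\ell+\varepsilon h\|^2,$$
where $w$ is a constant vector and $h$ has entries in $\mathcal E'$, both of length $\dim\mathcal E$. On the segment $\|h\|=1$. Hence $h$, and then $w$, stay bounded as $\varepsilon\to0$. Comparing the expressions for $g_\varepsilon$ gives
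$$\frac{1-\|w\|^2}{\varepsilon}\,\ell^2+2\ell\,\big(xy-\langle w,h\rangle\big)=\varepsilon\,(\|h\|^2-1).$$
The first coefficient is therefore bounded too. Take a convergent subsequence and divide the limiting identity by $\ell$. This gives $xy\in\mathcal E$, which is false. Q.E.D.

REMARK 1: Adding denominators, or multiplying $X$ by a cube, gives a hull that projects onto the old one. The negative results therefore persist for larger $k$ and $n$. For $k=2$, the example projects onto the convex hull of an arc of a hyperbola, so it is not a polytope.

REMARK 2: Two variables are necessary in Theorem 3(ii). On an interval, (T2) and Lemma 1 give a semidefinite reformulation for every $k$, in agreement with [11].

Together with [7], these results give the following classification.

**THEOREM 4:** Fix $n\ge2$. The table shows which reformulations of (1.2) exist for *all* polytopes in $\mathbb R^n$ and *all* choices of $k$ positive affine denominators.

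| Denominators | Linear | Second-order cone | Semidefinite |
|---|---|---|---|
| $k=1$ | yes | yes | yes |
| $k=2$ | no | yes | yes |
| $k=3$ | no | no | yes |
| $k\ge4$ | no | no | no |

## CONCLUSION

A linear term is a ratio with denominator $1$. Thus a linear objective plus two ratios with positive denominators always has an exact semidefinite reformulation over a polytope, while a linear objective plus three ratios need not.

The proof of Theorem 2 uses compactness and does not produce an explicit program. It remains open whether the size needed for each two-dimensional face can be bounded independently of the data, and whether blocks of order three suffice.
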